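# OPTIMAL WEIGHTS FOR S-MAPPINGS AND OTHER SINGLE SWEEPS OF PROJECTIONS IN HILBERT SPACES WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The S-mapping combines $N$ nonexpansive mappings into one and contains the K-mapping and the W-mapping as special cases. We ask whether its additional weight makes it more effective. For projections onto $N$ closed convex sets with a common point in a real Hilbert space, let $1/\kappa$ be the guaranteed decrease of the squared distance to that point, as a fraction of the squared distance to the farthest set. The optimal $\kappa$ has order $N^{1/2}$ for both K-mappings and W-mappings, but it is asymptotic to $\frac34(3N)^{1/3}$ for S-mappings. Among all schemes with fixed real coefficients that use each projection once, the optimum is exactly the squared factorization norm of the triangular matrix of ones. It equals $\pi^{-2}\log^2N+O(\log N)$, and convex combinations suffice to reach this estimate. We apply these results to nonexpansive mappings, to linearly regular feasibility problems, and to a hybrid method for a general system of variational inequalities.

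**AMS Subject Classification:** 47H09, 47J25, 49J40, 15A60

**Key Words:** S-mapping, nonexpansive mapping, metric projection, effective resistance, factorization norm

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(T)$ for the fixed point set of a mapping $T$.

Let $T_1,\dots,T_N:C\to C$ be nonexpansive, and let $\alpha_k,\beta_k,\gamma_k\ge0$ satisfy $\alpha_k+\beta_k+\gamma_k=1$. The *S-mapping* of Kangtunyakarn and Suantai [12] is $S=U_N$, where

$$U_0=I,\qquad U_k=\alpha_kT_kU_{k-1}+\beta_kU_{k-1}+\gamma_kI,\quad 1\le k\le N. \tag{1.1}$$

If all $\beta_k=0$, then (1.1) is the *W-mapping* [2]. If all $\gamma_k=0$, it is the *K-mapping* [13]. When the $T_i$ have a common fixed point, mild conditions on the weights give $F(S)=\bigcap_iF(T_i)$, see [12].

In 2013, Imnang [11] used this identity to prove strong convergence of the iteration

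$$x_{n+1}=a_nv+b_nx_n+(1-a_n-b_n)S_nGR_nx_n. \tag{1.2}$$

Here $S_n$ is an S-mapping, $R_n$ is a resolvent of a mixed equilibrium problem, and $G$ is the mapping associated with the general system of variational inequalities of Ceng, Wang and Yao [9].

K-mappings, W-mappings and plain averages satisfy the same fixed point identity. It is therefore natural to ask: *is anything gained by using all three weights in (1.1), and how should they be chosen?*

We place this question in a wider class of schemes. A *sweep* $S$ is given by real numbers $c_{ij}$, $0\le j<i\le N+1$, with $\sum_{j<i}c_{ij}=1$ for every $i$. It acts by

$$y_0=x,\qquad u_i=\sum_{j<i}c_{ij}y_j,\qquad y_i=T_iu_i\ \ (1\le i\le N),\qquad Sx=u_{N+1}. \tag{1.3}$$

Thus the coefficients are fixed in advance and each $T_i$ is evaluated once. The sweep is *convex* if all $c_{ij}\ge0$. For nonconvex sweeps the $T_i$ are required to be defined on all of $H$. Every S-mapping is a convex sweep, with $u_k=U_{k-1}x$.

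Let $\kappa(S)$ be the least $\kappa>0$ such that

$$\|Sx-p\|^2\le\|x-p\|^2-\frac1\kappa\max_{1\le i\le N}d(x,C_i)^2 \tag{1.4}$$

for every $H$, all closed convex $C_1,\dots,C_N\subseteq H$, all $x\in H$ and all $p\in\bigcap_iC_i$, where $T_i=P_{C_i}$. Put $\kappa(S)=\infty$ if there is no such number. The choice $C_i=\{p\}$ shows that $\kappa(S)\ge1$. Projection onto the farthest set satisfies (1.4) with $\kappa=1$, but it is in general discontinuous, whereas a convex sweep is nonexpansive.

Descent inequalities of this kind underlie the linear convergence theory of Bauschke and Borwein [4] and its extensions to block, string-averaging and fixed point methods [3, 8, 14]. For fixed controls, the bounds known to us correspond to a constant of order at least $N$. Recently, Sulaver [23] proved a weighted descent inequality for W-mappings. Its weights sum to at most one, so for the largest residual it also gives a constant of order at least $N$. For linear equations, Oswald and Zhou [19] bounded the rate of Kaczmarz's method by spectral quantities, with a logarithmic factor arising from triangular truncation; see also [25]. Those estimates concern a given method, while we optimize over the method.

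In this paper, we obtain the following values.

| Sweeps | Optimal value of $\kappa$ |
|---|---|
| composition $T_N\cdots T_1$ | $N$ |
| average $\frac1N\sum_iT_i$ | $(N+1)/2$ |
| K-mappings, or W-mappings | of order $N^{1/2}$ |
| S-mappings | $(\frac34+o(1))(3N)^{1/3}$ |
| convex sweeps | $\pi^{-2}\log^2N+O(\log N)$ |
| all sweeps | exactly $\Gamma_N^2$ |

Here $\Gamma_N$ is the factorization norm recalled in Section 2. In particular, the S-mapping improves on both of its special cases by a power of $N$. The orders $N^{1/3}$ and $\log^2N$ persist for arbitrary nonexpansive mappings with a common fixed point. We also show that, for convex sweeps, $\kappa(S)$ governs the worst-case linear rate over many iterations, and we deduce residual estimates for (1.2) with particular parameters.

## 2. Preliminaries

This section introduces two quadratic forms and collects the known results that we need.

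A mapping $J:C\to C$ is *firmly nonexpansive* if $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$ for all $x,y\in C$. Projections have this property, and so does $\frac12(I+T)$ for nonexpansive $T$. It implies

$$\langle Ju-u,\,p-Ju\rangle\ge0,\qquad u\in C,\ p\in F(J), \tag{2.1}$$

with equality when $J$ is the projection onto a linear subspace.

Given a sweep, define

$$w_{N+1}=1,\qquad w_j=\sum_{i>j}w_ic_{ij},\quad j=N,\dots,0.$$

For $f_1,\dots,f_N$ in $\mathbb R$ or in $H$, put $f_0=0$, $g_i=\sum_{j<i}c_{ij}f_j$, and

$$E(f)=2\sum_{i=1}^Nw_i\langle f_i,f_i-g_i\rangle-\|g_{N+1}\|^2.$$

For real $f_0,\dots,f_{N+1}$, put

$$D(f)=\sum_{0\le j<i\le N+1}w_ic_{ij}(f_i-f_j)^2.$$

**Lemma 2.1.** *We have $w_0=1$. If $f_0=0$, then*

$$g_{N+1}=\sum_{i=1}^Nw_i(f_i-g_i), \tag{2.2}$$

*and, for real $f$,*

$$D(f)=E(f)+(f_{N+1}-g_{N+1})^2. \tag{2.3}$$

*Proof.* By the definition of $w_j$,

$$\sum_{i=1}^{N+1}w_i\sum_{j<i}c_{ij}t_j=\sum_{j=0}^Nw_jt_j$$

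for all $t_0,\dots,t_N$. The choices $t_j=1$ and $t_j=f_j$ give $w_0=1$ and (2.2). Expanding $D(f)$ and taking $t_j=f_j^2$ gives (2.3). □

Let $\Sigma$ be the $N\times N$ matrix with $\Sigma_{ij}=1$ for $i\ge j$ and $\Sigma_{ij}=0$ otherwise. Its *factorization norm*, often written $\gamma_2(\Sigma)$, is

$$\Gamma_N=\min_{\Sigma=XY}\Big(\max_i\|\text{row}_i\,X\|\Big)\Big(\max_j\|\text{column}_j\,Y\|\Big),$$

where $X,Y$ are real $N\times N$ matrices. It is also the norm of triangular truncation as a Schur multiplier, and $\Gamma_N\sim\pi^{-1}\log N$, see [1, 17]. We only need the standard trace norm estimate below.

**Lemma 2.2.** (cf. [18]) $\Gamma_N\ge\pi^{-1}\log(2N+1)$.

*Proof.* The trace norm of $XY$ is at most the product of the Frobenius norms of $X$ and $Y$. The singular values of $\Sigma$ are $\big(2\sin\frac{(2j-1)\pi}{4N+2}\big)^{-1}$, $1\le j\le N$. Hence

$$N\Gamma_N\ge\frac{2N+1}{\pi}\sum_{j=1}^N\frac1{2j-1}\ge\frac N\pi\log(2N+1).\qquad\square$$

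**Lemma 2.3.** ([15, 24]) *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Let $x_1=v\in C$ and $x_{n+1}=\frac1{n+1}v+\frac n{n+1}Tx_n$. Then $x_n\to P_{F(T)}v$ strongly, and $\|x_n-Tx_n\|\le2d(v,F(T))/n$.*

## 3. Main Results

We begin by reducing (1.4) to an inequality on $\mathbb R^N$.

**Lemma 3.1.** *For every sweep, $\kappa(S)$ is the least $\kappa>0$ such that*

$$\max_{1\le i\le N}f_i^2\le\kappa E(f),\qquad\forall f\in\mathbb R^N, \tag{3.1}$$

*and it is infinite if no such number exists. If $\kappa=\kappa(S)<\infty$, then*

$$w_k\ge\frac1{2\kappa},\qquad 1\le k\le N. \tag{3.2}$$

*In this case, for any firmly nonexpansive $T_1,\dots,T_N$ with a common fixed point $p$, the points in (1.3) satisfy*

$$\max_i\|y_i-x\|^2\le\kappa\big(\|x-p\|^2-\|Sx-p\|^2\big). \tag{3.3}$$

*Proof.* Put $f_i=y_i-x$, so that $g_i=u_i-x$. By (2.2),

$$\begin{aligned}\|x-p\|^2-\|Sx-p\|^2&=2\langle g_{N+1},p-x\rangle-\|g_{N+1}\|^2\\&=E(f)+2\sum_{i=1}^Nw_i\langle y_i-u_i,p-y_i\rangle.\end{aligned} \tag{3.4}$$

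Suppose that (3.1) holds. The value of $E$ at the $k$th unit vector is at most $2w_k$, which gives (3.2). Summing over orthonormal coordinates gives $\|f_i\|^2\le\kappa E(f)$ for $H$-valued $f$. Thus (2.1) and (3.4) imply (3.3). For projections we have $y_i\in C_i$, so (1.4) follows.

Conversely, suppose that (1.4) holds, and let $f\in\mathbb R^N$. In $\mathbb R^2$, take $x=(1,0)$, $p=0$ and the lines $C_i=\mathbb R(1,\varepsilon f_i)$. By induction, $y_i=(1,\varepsilon f_i)+O(\varepsilon^2)$. The last sum in (3.4) vanishes, so

$$\|x\|^2-\|Sx\|^2=\varepsilon^2E(f)+O(\varepsilon^3).$$

Since $d(x,C_i)^2=\varepsilon^2f_i^2+O(\varepsilon^4)$, letting $\varepsilon\to0$ gives (3.1). □

For a convex sweep, $D$ is the energy of the electrical network on $\{0,\dots,N+1\}$ with conductances $w_ic_{ij}$. By (2.3) and Dirichlet's principle [16], *$\kappa(S)$ is the largest effective resistance between $0$ and one of the vertices $1,\dots,N$*. The series and parallel laws give $N$ for the composition and $(N+1)/2$ for the average.

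Next, consider an S-mapping. If some $\gamma_k=1$, then $w_k=0$ and $\kappa(S)=\infty$. We therefore assume that all $\gamma_k<1$, and put

$$q_k=\prod_{j=k+1}^N(1-\gamma_j),\qquad\Delta_k=q_k-q_{k-1}=\gamma_kq_k,\qquad m_k=\frac1{q_{k-1}}-\frac1{q_k}.$$

For $f\in\mathbb R^N$, put $h_k=g_{k+1}$, $d_k=f_k-h_{k-1}$ and $z_k=q_kh_k$. Then $h_0=z_0=0$, the map $f\mapsto d$ is a bijection, and

$$h_k=(1-\gamma_k)h_{k-1}+\alpha_kd_k. \tag{3.5}$$

**Lemma 3.2.** *We have $w_k=\alpha_kq_k\le q_{k-1}$, $z_k=z_{k-1}+w_kd_k$, and*

$$E(f)=\sum_{k=1}^N\Big[w_k\Big(2-\frac{w_k}{q_{k-1}}\Big)d_k^2+m_kz_k^2\Big],\qquad m_kz_k^2\ge\Delta_kh_k^2. \tag{3.6}$$

*All numbers $0<q_0\le\dots\le q_N=1$ and $0\le w_k\le q_{k-1}$ arise from an S-mapping.*

*Proof.* By (3.5), $z_k=z_{k-1}+\alpha_kq_kd_k$. Since $z_N=g_{N+1}$, comparison with (2.2) gives $w_k=\alpha_kq_k\le(1-\gamma_k)q_k=q_{k-1}$. Now

$$E(f)=2\sum_kw_kd_k(d_k+h_{k-1})-z_N^2,\qquad 2w_kd_kh_{k-1}=\frac{z_k^2-z_{k-1}^2-w_k^2d_k^2}{q_{k-1}}.$$

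Summation by parts gives the identity in (3.6). The inequality holds because $m_kq_k^2=\Delta_kq_k/q_{k-1}$. For the last assertion, take $\alpha_k=w_k/q_k$ and $\gamma_k=1-q_{k-1}/q_k$. □

Let $\kappa_K(N)$, $\kappa_W(N)$ and $\kappa_S(N)$ be the infima of $\kappa$ over K-mappings, W-mappings and S-mappings, respectively.

**Theorem 3.3.** *For every $N\ge1$,*

$$\tfrac12\sqrt N\le\kappa_K(N)\le2\sqrt N,\qquad\tfrac14\sqrt N\le\kappa_W(N)\le9\sqrt N.$$

*For $N\ge3$, the S-mapping with the constant weights*

$$\alpha_k=(N+1)^{-1/3},\qquad\gamma_k=(N+1)^{-1},\qquad\beta_k=1-\alpha_k-\gamma_k \tag{3.7}$$

*satisfies $\kappa(S)\le2e(N+1)^{1/3}$.*

*Proof.* (a) For a K-mapping, Lemma 3.2 gives $E=\sum_k\alpha_k(2-\alpha_k)d_k^2$ and $f_i=d_i+\sum_{k<i}\alpha_kd_k$. By the Cauchy–Schwarz inequality and its equality case,

$$\kappa=\max_i\Big[\frac1{\alpha_i(2-\alpha_i)}+\sum_{k<i}\frac{\alpha_k}{2-\alpha_k}\Big].$$

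The choice $\alpha_k=N^{-1/2}$ gives $\kappa\le2\sqrt N$. For arbitrary weights with $\kappa<\infty$, (3.2) shows that each of the $N$ terms for $i=N$ is at least $1/(4\kappa)$. Hence $\kappa\ge\frac12\sqrt N$.

(b) For a W-mapping and $f_0=0$,

$$D(f)=\sum_{j=1}^Nw_j(f_{j+1}-f_j)^2+\sum_{i=1}^{N+1}w_ic_{i0}f_i^2,$$

where $w_j\le1$ and $\sum_iw_ic_{i0}=w_0=1$. Let $L=\lceil\sqrt{2N}\,\rceil$. For $1\le a\le N$, put $f^a_j=(1-|j-a|/L)_+$ for $j\ge1$. By (2.3) and (3.1), $1\le\kappa D(f^a)$. For each $j\geq1$,

$$\sum_a(f^a_{j+1}-f^a_j)^2\le\frac2L,\qquad\sum_a(f^a_j)^2\le L.$$

Summing over $a$ gives $N\le\kappa(2N/L+L)\le4\kappa\sqrt N$.

(c) Let $\gamma_k=\gamma=1/(N+1)$ and $\alpha_k=\alpha\in(0,1-\gamma]$. Then $q_k\ge1/e$, so (3.6) gives

$$eE\ge\sum_k(\alpha d_k^2+\gamma h_k^2).$$

By (3.5),

$$h_k^2-h_{k-1}^2\le2\alpha h_kd_k\le\sqrt{\alpha/\gamma}\,(\alpha d_k^2+\gamma h_k^2).$$

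Sum over $k<i$ and apply the Cauchy–Schwarz inequality to $f_i=d_i+h_{i-1}$. This gives

$$\kappa\le e\big(1/\alpha+\sqrt{\alpha/\gamma}\,\big).$$

For $\alpha=1-\gamma$ we obtain a W-mapping with $\kappa\le e(2+\sqrt N)\le9\sqrt N$. The choice $\alpha=(N+1)^{-1/3}$, admissible for $N\ge3$, proves the last assertion. □

**Theorem 3.4.** *As $N\to\infty$,*

$$\kappa_S(N)=\Big(\frac34+o(1)\Big)(3N)^{1/3}.$$

*Proof.* Fix $\delta\in(0,\frac12)$. The constants $M_1,M_2$ and those implied by $O(\cdot)$ depend only on $\delta$.

(a) We first prove the upper bound. For large $N$, choose

$$w_k=w=2(3N)^{-1/3},\qquad q_k=(\delta^3+k\tau)^{1/3}\ \ (0\le k<N),\qquad q_N=1,$$

where $\tau=((1-\delta)^3-\delta^3)/(N-1)$. Then $\Delta_N=\delta$. For large $N$ we also have $w\le\delta$, $\gamma_k\le\frac12$ and $\Delta_k\ge\tau/(3q_k^2)$ for all $k$. Put

$$E_1=\sum_k(2wd_k^2+\Delta_kh_k^2).$$

By (3.6), $E\ge(1-\frac w{2\delta})E_1$. From (3.5),

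$$|h_k^2-h_{k-1}^2|\le2\alpha_k|h_kd_k|+\alpha_k^2d_k^2+2\gamma_kh_{k-1}^2,\qquad h_{k-1}^2\le8(h_k^2+\alpha_k^2d_k^2).$$

Moreover, $\alpha_k^2\le\alpha_k\le w/\delta$, $\gamma_k\le\Delta_k/\delta$ and $h_N^2\le E_1/\delta$. Since $2h_j^2\le h_N^2+\sum_k|h_k^2-h_{k-1}^2|$, we obtain

$$h_j^2\le\sum_k\alpha_k|h_kd_k|+M_1E_1,\qquad0\le j\le N. \tag{3.8}$$

Let $\sigma=\sqrt{3w/(8\tau)}$. Then $\alpha_k=w/q_k\le2\sigma\sqrt{2w\Delta_k}$, and hence

$$\alpha_k|h_kd_k|\le\sigma(2wd_k^2+\Delta_kh_k^2). \tag{3.9}$$

In particular, $h_j^2\le(\sigma+M_1)E_1$. Fix $i$. Since $\sigma w=O(1)$,

$$\alpha_i|h_id_i|\le\frac w\delta\sqrt{\frac{\sigma+M_1}{2w}}\,E_1=O(E_1).$$

Use this bound for the $i$th term of (3.8), and (3.9) for the other terms. We get

$$h_{i-1}^2\le\sigma(E_1-2wd_i^2)+M_2E_1.$$

By the Cauchy–Schwarz inequality,

$$|f_i|\le|d_i|+|h_{i-1}|\le\Big(\sqrt{\tfrac1{2w}+\sigma}+\sqrt{M_2}\Big)\sqrt{E_1}.$$

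Therefore

$$\limsup_{N\to\infty}\frac{\kappa_S(N)}{(3N)^{1/3}}\le\frac14+\frac1{2\sqrt{(1-\delta)^3-\delta^3}},$$

and the right side tends to $\frac34$ as $\delta\to0$.

(b) We now prove the lower bound. Take any S-mapping with $\kappa=\kappa(S)<\infty$. Then $\frac1{2\kappa}\le w_k\le1$ and $q_0\ge\frac1{2\kappa}$. Every real sequence $z$ with $z_0=0$ corresponds to some $f$, and (3.1) gives $2f_k-E(f)\le\kappa$. By Lemma 3.2,

$$2\Big(\frac{z_k-z_{k-1}}{w_k}+\frac{z_{k-1}}{q_{k-1}}\Big)\le\kappa+2\sum_j\frac{(z_j-z_{j-1})^2}{w_j}+\sum_jm_jz_j^2. \tag{3.10}$$

Choose an even Lipschitz function $\psi\ge0$, nonincreasing on $[0,\infty)$ and supported in some $[-t_0,t_0]$, such that

$$\psi(0)=1,\qquad\int_{\mathbb R}(\psi')^2=1,\qquad\int_{\mathbb R}\psi^2\le1+\delta.$$

A suitable dilation of $(e^{-|t|}-\eta)_+/(1-\eta)$, with $\eta$ small, has these properties.

Partition $\{0,\dots,N\}$ into the blocks

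$$\{k:\theta/(1+\delta)<q_k\le\theta\},\qquad\theta=(1+\delta)^{-r},\quad r=0,1,\dots.$$

A nonempty block has $\kappa\theta\ge\frac12$, so there are $O(\log2\kappa)$ nonempty blocks. Fix one, say $\{a,\dots,b\}$, and put

$$s_k=w_1+\dots+w_k,\qquad V=\tfrac23\kappa\theta+\tfrac12,\qquad L=6V^2/\kappa.$$

Call $k\in\{a+1,\dots,b\}$ *interior* if $s_{k-1}-s_a\ge t_0L$ and $s_b-s_k\ge t_0L$. By (3.2), the block contains at most $4\kappa t_0L+3=O(\kappa^2)$ other indices.

For an interior $k$, define

$$z_j=\begin{cases}(V-\frac12)\,\psi\big((s_{k-1}-s_j)/L\big),&j<k,\\[2pt]V\,\psi\big((s_j-s_k)/L\big),&j\ge k.\end{cases}$$

Then $z_j=0$ for $j\le a$ and for $j\ge b$, and $z_k-z_{k-1}=\frac12$. Since $q_{k-1}\le\theta$, the left side of (3.10) is at least $1/w_k+\frac43\kappa$. The Cauchy–Schwarz inequality on each interval $[s_{j-1},s_j]$ gives

$$2\sum_j\frac{(z_j-z_{j-1})^2}{w_j}\le\frac1{2w_k}+\frac{2V^2}L=\frac1{2w_k}+\frac\kappa3.$$

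Thus (3.10) yields

$$1\le2V^2w_k\sum_{j=a+1}^bm_j\,\psi(\rho_{jk}/L)^2,\qquad\rho_{jk}=d\big(s_j,[s_{k-1},s_k]\big). \tag{3.11}$$

For $t\in[s_{k-1},s_k]$ we have $\rho_{jk}\ge(|t-s_j|-1)_+$. Integrating in $t$ gives

$$\sum_kw_k\psi(\rho_{jk}/L)^2\le(1+\delta)L+2.$$

Also, $\sum_{j=a+1}^bm_j=1/q_a-1/q_b\le\delta/\theta$. Summing (3.11) and using $\kappa\theta\ge\frac12$, we find that the number of interior indices is at most

$$2V^2\big((1+\delta)L+2\big)\frac\delta\theta=\frac{64}{27}\delta(1+\delta)\kappa^3\theta^3+O(\kappa^2).$$

Summation over all blocks gives

$$N\le\frac{64}{27}\cdot\frac{\delta(1+\delta)}{1-(1+\delta)^{-3}}\,\kappa^3+O(\kappa^2\log2\kappa).$$

Letting $N\to\infty$ and then $\delta\to0$, we obtain $\liminf\kappa_S(N)^3/N\ge81/64$. Since $81/64=3(\frac34)^3$, the proof is complete. □

We next optimize over all sweeps. Methods with one evaluation per operator have been studied for zeros of sums of monotone operators [7, 22], where coefficients are likewise read off from the triangular part of a symmetric matrix [7]. In part (ii) we use the classical device of factoring $\Sigma$ through the series $(1-\zeta)^{-1/2}$, cf. [6].

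**Theorem 3.5.** (i) *For every $N$, the minimum of $\kappa(S)$ over all sweeps is $\Gamma_N^2$.*

(ii) *Let $Z=1+\sum_{k=1}^N\frac1{2k-1}$. The convex sweep with*

$$c_{ij}=\frac2{4(i-j)^2-1}\ \ (1\le j<i\le N),\qquad c_{i0}=\frac1{2i-1}\ \ (1\le i\le N),$$

$$c_{N+1,j}=\frac1{Z(2(N-j)+1)}\ \ (1\le j\le N),\qquad c_{N+1,0}=\frac1Z$$

*satisfies, as $N\to\infty$,*

$$\pi^{-2}\log^2(2N+1)\le\Gamma_N^2\le\kappa(S)\le\pi^{-2}\log^2N+O(\log N).$$

*Proof.* (i) Let $\xi_j$ be the $j$th column of $\Sigma$, and let $\mathbf 1=\xi_1$. Every lower triangular matrix $M$ satisfies

$$\langle\xi_j,M\xi_j\rangle=\langle\mathbf 1,M\xi_j\rangle. \tag{3.12}$$

Given a sweep, define such a matrix by $(Mf)_i=w_i(f_i-g_i)$. By (2.2),

$$E(f)=2\langle f,Mf\rangle-\langle\mathbf 1,Mf\rangle^2. \tag{3.13}$$

Hence $E(\xi_j)$ has the form $2t-t^2$, and so $E(\xi_j)\le1$. If $\kappa(S)<\infty$, then $E$ is positive definite, and $E(f)=\|X^{-1}f\|^2$ for some invertible $X$. By (3.1), the rows of $X$ have norm at most $\sqrt{\kappa(S)}$. The columns of $X^{-1}\Sigma$ have norm at most one. Therefore $\Gamma_N^2\le\kappa(S)$.

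Conversely, let $\Sigma=XY$, where the rows of $X$ have norm at most $\Gamma_N$ and the columns of $Y$ have norm at most one. Then $X$ is invertible, and $Q=(XX^{\top})^{-1}$ satisfies

$$\langle\xi_j,Q\xi_j\rangle\le1,\qquad f_i^2\le\Gamma_N^2\langle f,Qf\rangle.$$

Choose $t_j\in[0,1]$ with $2t_j-t_j^2=\langle\xi_j,Q\xi_j\rangle$, and choose $b\in\mathbb R^N$ with $\langle b,\xi_j\rangle=t_j$ for all $j$. Let $M$ be the lower triangular matrix with

$$M+M^{\top}=Q+bb^{\top}.$$

Its diagonal is positive. By (3.12), $\langle\mathbf 1,M\xi_j\rangle=t_j$ for all $j$, so $M^{\top}\mathbf 1=b$.

Define $c_{ij}=-M_{ij}/M_{ii}$ for $1\le j<i\le N$ and $c_{N+1,j}=b_j$ for $1\le j\le N$. Choose each $c_{i0}$ so that its row sums to one. Downward induction gives $w_j=b_j-\sum_{i>j}M_{ij}=M_{jj}$. Thus $M$ is the matrix associated with this sweep, and (3.13) becomes $E(f)=\langle f,Qf\rangle$. By Lemma 3.1, $\kappa(S)\le\Gamma_N^2$.

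(ii) By (i) and Lemma 2.2, only the last inequality remains. Since $\frac2{4\ell^2-1}=\frac1{2\ell-1}-\frac1{2\ell+1}$, the rows sum to one and $w_1=\dots=w_N=1/Z$.

First suppose that $f_0=f_{N+1}=0$. Extend $f$ by zero to $\mathbb Z$, and put $P(\zeta)=\sum_jf_j\zeta^j$. The same telescoping identity and Parseval's formula give

$$ZD(f)=\sum_{\ell\ge1}\frac2{4\ell^2-1}\sum_{j\in\mathbb Z}(f_{j+\ell}-f_j)^2=\frac\pi2\int_0^{2\pi}|1-e^{\mathrm it}|\,|P(e^{\mathrm it})|^2\,\frac{dt}{2\pi}.$$

Here we used the Fourier series $\sum_{\ell\ge1}\frac{4(1-\cos\ell t)}{4\ell^2-1}=\pi|\sin(t/2)|$. Write

$$(1-\zeta)^{1/2}P(\zeta)=\sum_{n\ge1}a_n\zeta^n,\qquad(1-\zeta)^{-1/2}=\sum_{k\ge0}r_k\zeta^k.$$

Then $ZD(f)=\frac\pi2\sum_na_n^2$ and $f_i=\sum_{k<i}r_ka_{i-k}$. Consequently,

$$f_i^2\le\frac2\pi\Lambda ZD(f),\qquad\text{where }\Lambda=\sum_{k<N}r_k^2. \tag{3.14}$$

Now let $f_0=0$ and let $f_{N+1}$ be arbitrary. Let $\chi$ minimize $D$ subject to $\chi_0=0$ and $\chi_{N+1}=1$. Truncation does not increase $D$, so we may assume $0\le\chi\le1$. The term joining $N+1$ to $0$ shows that $D(\chi)\ge1/Z$. Write $f=f'+f_{N+1}\chi$. By the minimality of $\chi$,

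$$D(f)=D(f')+f_{N+1}^2D(\chi).$$

Apply (3.14) to $f'$ and use the Cauchy–Schwarz inequality to get

$$f_i^2\le(|f_i'|+|f_{N+1}|)^2\le Z\Big(\frac2\pi\Lambda+1\Big)D(f).$$

Taking $f_{N+1}=g_{N+1}$ gives $\kappa(S)\le Z(\frac2\pi\Lambda+1)$. Finally, $Z=\frac12\log N+O(1)$. Also $\Lambda\le\frac1\pi\log N+O(1)$, because $r_k=4^{-k}\binom{2k}k\le(\pi k)^{-1/2}$ for $k\ge1$. □

**Remark 3.6.** The sweep in (ii) stores all the $y_j$. The order $\log^2N$ can also be reached with $O(\log N)$ stored vectors and $O(N)$ vector operations, by nesting S-mappings along the dyadic decomposition of Rademacher and Menshov.

Add identity mappings so that $N=2^m$. To a single index $i$ assign $P_{C_i}$. To a dyadic block of length $2^j$, whose halves carry $S'$ and $S''$, assign

$$S=\frac1{j+1}I+\frac j{j+1}S''S'.$$

For an input $u$ and $p\in\bigcap_iC_i$,

$$(j+1)\big(\|u-p\|^2-\|Su-p\|^2\big)=j\big(\|u-p\|^2-\|S''S'u-p\|^2\big)+\frac{j+1}j\|Su-u\|^2.$$

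By induction, the left side dominates the sum of the squared displacements produced by this block and all its dyadic subblocks. Each $y_i-x$ is a sum of at most $m+1$ such displacements. Hence $\kappa\le(m+1)^2$ for the full sweep.

Lemma 3.1 also gives a quantitative form of the fixed point identity of [12] in Hilbert spaces.

**Corollary 3.7.** *Let $S$ be a convex sweep with $\kappa=\kappa(S)<\infty$. Let $T_1,\dots,T_N:C\to C$ be nonexpansive with a common fixed point $p$, and let $\widetilde S$ be obtained by applying the sweep to $J_i=\frac12(I+T_i)$. Then $\widetilde S:C\to C$ is nonexpansive and, for all $x\in C$,*

$$\max_i\|x-T_ix\|^2\le16\kappa\big(\|x-p\|^2-\|\widetilde Sx-p\|^2\big). \tag{3.15}$$

*Proof.* Compositions and convex combinations preserve nonexpansiveness. Since $u_i$ is a convex combination of $y_0,\dots,y_{i-1}$,

$$\tfrac12\|x-T_ix\|=\|x-J_ix\|\le\|x-y_i\|+\|u_i-x\|\le2\max_j\|y_j-x\|.$$

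Now apply (3.3). □

If $S$ is an S-mapping, then $\widetilde S$ is the S-mapping generated by the $T_i$ with the weights $(\alpha_k/2,\ \beta_k+\alpha_k/2,\ \gamma_k)$. The constant in (3.15) can therefore be made $O(N^{1/3})$ with S-mappings and $O(\log^2N)$ with convex sweeps. Neither order can be improved, because projections are nonexpansive.

## 4. Applications

We give two applications. The first shows that $\kappa(S)$, although defined by a single step, controls the long-run rate.

Closed convex sets $C_1,\dots,C_N$ with intersection $C_*\ne\emptyset$ are *$\rho$-linearly regular* if $d(x,C_*)\le\rho\max_id(x,C_i)$ for all $x\in H$.

**Theorem 4.1.** *Let $S$ be a sweep with $\kappa=\kappa(S)<\infty$, applied to $T_i=P_{C_i}$.*

(i) *If the sets are $\rho$-linearly regular, then*

$$d(S^nx,C_*)^2\le\Big(1-\frac1{\rho^2\kappa}\Big)^nd(x,C_*)^2,\qquad x\in H,\ n\ge1.$$

(ii) *If $S$ is convex, $N\ge2$ and $\kappa>80$, then there are $\sqrt2$-linearly regular lines $C_1,\dots,C_N$ in $\mathbb R^2$ with $C_*=\{0\}$ such that $x=(1,0)$ satisfies*

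$$\|S^nx\|\ge\Big(1-\frac{80}\kappa\Big)^n,\qquad n\ge1.$$

*Proof.* For (i), take $p=P_{C_*}x$ in (1.4) and iterate.

For (ii), let $C_j$ be the line through the origin at an angle $\theta_j\in[0,\pi/2]$, and put $\theta_0=\theta_{N+1}=0$. If both $0$ and $\pi/2$ occur among $\theta_1,\dots,\theta_N$, then $C_*=\{0\}$ and the lines are $\sqrt2$-linearly regular. The matrix of $S$ has nonnegative entries, so $\|S^nx\|\ge\langle x,Sx\rangle^n$. It suffices to find such angles with $\langle x,Sx\rangle\ge1-80/\kappa$.

Consider the random path which starts at $N+1$, moves from $i$ to $j<i$ with probability $c_{ij}$, and stops at $0$. It visits $i$ with probability $w_i$, and $D(f)$ is the expected sum of the squared increments of $f$ along it. Expanding (1.3) gives

$$\langle x,Sx\rangle=\mathbb E\prod_{\text{steps }i\to j}\cos(\theta_i-\theta_j)\ge1-\tfrac12D(\theta). \tag{4.1}$$

By Lemma 3.1, (2.3) and truncation, there are $i\in\{1,\dots,N\}$ and $f$ with

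$$f_0=0,\qquad f_i=1,\qquad0\le f\le1,\qquad D(f)\le1/\kappa.$$

If $w_i\le64/\kappa$, take $\theta_i=\pi/2$ and all other angles zero. Then $\langle x,Sx\rangle=1-w_i$, which is sufficient.

Suppose that $w_i>64/\kappa$. Conditioned on visiting $i$, the expected sum of squared increments of $f$ is less than $1/64$. Hence on some path through $i$ all increments have modulus less than $1/8$. It follows that there are $j,k\in\{1,\dots,N\}$ with $f_j<\frac18$ and $|f_k-\frac13|\le\frac1{16}$. Put

$$\eta_l=\min\{f_l,|f_l-f_{N+1}|\},\qquad\theta_l=\frac\pi2\min\{1,(8\eta_l-1)_+\}.$$

Then $\theta_0=\theta_{N+1}=\theta_j=0$. If $f_{N+1}\le\frac23$, then $\eta_i\ge\frac13$; otherwise $\eta_k\ge\frac{13}{48}$. In either case one of the angles equals $\pi/2$. Since $\theta_l$ is a $4\pi$-Lipschitz function of $f_l$, we have $D(\theta)\le16\pi^2/\kappa$. Now (4.1) and $8\pi^2<80$ finish the proof. □

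Thus, on $\sqrt2$-linearly regular problems and with optimal weights, the worst-case number of sweeps per digit of accuracy has order $N^{1/2}$ for K-mappings and W-mappings, $N^{1/3}$ for S-mappings, and $\log^2N$ for convex sweeps.

Finally, we return to (1.2). Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, let $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$, and put

$$G=P_C(I-\lambda A)P_C(I-\mu B).$$

The fixed points of $G$ are the first components of the solutions of the general system of variational inequalities in [9]. As a composition of averaged mappings, $G$ is averaged [5, 10]. Hence it is nonexpansive, and there is $\nu>0$, depending only on $\lambda/\alpha$ and $\mu/\beta$, such that

$$\|Gx-p\|^2\le\|x-p\|^2-\nu\|x-Gx\|^2,\qquad x\in C,\ p\in F(G). \tag{4.2}$$

Let $R:C\to C$ be firmly nonexpansive. In the setting of [11], $R$ is the resolvent of the mixed equilibrium problem with a fixed parameter, and $F(R)$ is its solution set [20]. A resolvent of a maximal monotone operator [21] may also be used when $C=H$.

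**Theorem 4.2.** *Let $T_i$, $\kappa$ and $\widetilde S$ be as in Corollary 3.7, and suppose that $\Omega=\bigcap_iF(T_i)\cap F(G)\cap F(R)\ne\emptyset$. Let $x_1=v\in C$ and*

$$t_n=GRx_n,\qquad x_{n+1}=\frac1{n+1}v+\frac n{2(n+1)}x_n+\frac n{2(n+1)}\widetilde St_n.$$

*Then $x_n\to P_\Omega v$ strongly, and for every $n\ge1$,*

$$\|x_n-Rx_n\|^2+\nu\|Rx_n-t_n\|^2+\frac1{16\kappa}\max_i\|t_n-T_it_n\|^2\le\frac{8\,d(v,\Omega)^2}n.$$

*Proof.* The mapping $\Phi=\widetilde SGR$ is nonexpansive and fixes every point of $\Omega$. Let $p=P_\Omega v$, $x\in C$ and $t=GRx$. By the firm nonexpansiveness of $R$, (4.2) and (3.15),

$$\begin{aligned}\|x-Rx\|^2+\nu\|Rx-t\|^2+\frac1{16\kappa}\max_i\|t-T_it\|^2&\le\|x-p\|^2-\|\Phi x-p\|^2\\&\le2\|x-p\|\,\|x-\Phi x\|.\end{aligned} \tag{4.3}$$

In particular, $F(\Phi)=\Omega$. Lemma 2.3, applied to $\frac12(I+\Phi)$, gives $x_n\to p$ and $\|x_n-\Phi x_n\|\le4\|v-p\|/n$. By induction, $\|x_n-p\|\le\|v-p\|$. Taking $x=x_n$ in (4.3) proves the estimate. □

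With the weights (3.7), this iteration is an instance of Imnang's method, and

$$\max_i\|t_n-T_it_n\|=O\big(N^{1/6}\,d(v,\Omega)/\sqrt n\,\big)$$

with an absolute implied constant. The sweeps of Theorem 3.5(ii) and Remark 3.6 replace $N^{1/6}$ by $\log N$, with the same number of evaluations of the $T_i$.
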